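\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Lip}{\mathfrak{L}}
\newcommand{\Mx}{\mathfrak{M}}
\newcommand{\Sud}{\mathfrak{S}}
\newcommand{\Hm}{\mathfrak{H}}

\title{A Lower Bound for $\ell_\infty$ Vector Contraction\\ on Every Class and Every Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that for every $\R^K$-valued function class and every sample, the largest empirical Rademacher complexity obtainable by composing with $\ell_\infty$-Lipschitz functions is bounded below by a packing functional of the class, divided by $O(\log^{3/2}K)$. An example shows that the exponent $3/2$ is optimal. This determines the best possible $\ell_\infty$ contraction inequality on each instance up to logarithms, and shows that $K$-fold maxima are always nearly extremal.
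\end{abstract}

\section{Introduction}

Contraction inequalities control the Rademacher complexity of a loss class through the predictors alone. Given a class $\cF$ of functions $f:\cX\to\R^K$, a sample $x_{1:n}$, and maps $\phi_1,\dots,\phi_n:\R^K\to\R$, the quantity to be controlled is
\[
\Rad(\phi\circ\cF;x_{1:n})=\E_\epsilon\sup_{f\in\cF}\sum_{t=1}^n\epsilon_t\phi_t(f(x_t)),
\]
where the $\epsilon_t$ are independent uniform signs. Suppose that each $\phi_t$ is $1$-Lipschitz for the $\ell_\infty$ norm. When $K=1$, the classical inequality \citep{LT} gives the bound $\Rad(\cF;x_{1:n})$. This cannot be improved for any class or any sample, because the identity map attains it.

For $K>1$, write $\cF|_i$ for the class of $i$th coordinates. \citet{Maurer} and \citet{FR} give, respectively,
\begin{equation}\label{eq:known}
\Rad(\phi\circ\cF;x_{1:n})\le\sqrt2K\max_i\Rad(\cF|_i;x_{1:n}),\qquad
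\Rad(\phi\circ\cF;x_{1:n})\le\tilde O(\sqrt K)\max_i\sup_{z_{1:n}}\Rad(\cF|_i;z_{1:n}).
\end{equation}
The multi-output bounds of \citet{Lei} and \citet{RK} for $\ell_\infty$-Lipschitz losses also involve a worst-case sample. The lower bounds in this line of work concern particular classes. For instance, \citet[Proposition~1]{FR} build a class for which the first factor in \eqref{eq:known} has the right order, and \citet{AK} give examples for the fat-shattering dimension of maxima. Such examples do not say how far \eqref{eq:known} can be improved for a given class on a given sample.

This note answers that question up to logarithms. The simplest form of our lower bound is as follows. If $\cF$ contains $2^k$ functions, $k\le n$, any two of which satisfy $\frac1n\sum_t\|f(x_t)-g(x_t)\|_\infty\ge\varepsilon$, then there are $a_{ti}\in[-1,1]$ and $b_{ti}\in\R$ with
\begin{equation}\label{eq:short}
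\E_\epsilon\sup_{f\in\cF}\sum_{t=1}^n\epsilon_t\max_{i\le K}\bigl(a_{ti}f_i(x_t)+b_{ti}\bigr)\ \ge\ \frac{c\,\varepsilon\sqrt{kn}}{\log^{3/2}(2K)}.
\end{equation}
The factor $\log^{3/2}(2K)$ is optimal, and the general form of \eqref{eq:short} is matched by chaining on every instance, up to a further $\log n$. Thus the first step of Foster and Rakhlin's proof, which discards $\phi$ and covers $\cF$ itself, can be carried out with only logarithmic loss. This is special to $\ell_\infty$. We find the optimal factor for every $\ell_p$ norm, and for each fixed finite $p$ it is a power of $K$. We also identify, up to logarithms, the best bound that sees the coordinate classes one at a time. Finally, we show that the worst-case sample in \eqref{eq:known} cannot be replaced by even a very heavy reweighting of the observed one.

For $K=1$, \eqref{eq:short} is Talagrand's Sudakov minoration for Rademacher processes \citep{LT}. Applying it to each coordinate separately loses a power of $K$. To avoid this we borrow two ideas from metric embeddings. One is to recenter the Mazur map repeatedly \citep{BG,KPS,NR}; in particular, Lemma~\ref{lem:step} is modeled on the radial property of that map found by \citet{NR}. The other is to represent an $\ell_q$ norm as a maximum with random exponential weights \citep{Andoni}.

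\section{The $\ell_\infty$ minoration inequality}

Fix the sample, abbreviate $f(t)=f(x_t)$, and assume that $\cF$ is nonempty and bounded on the sample. The letters $c,C$ denote positive universal constants. For $V\subseteq\R^n$ put $\Rad(V)=\E\sup_{v\in V}\langle\epsilon,v\rangle$. For $p\in[1,\infty]$, let $\Lip_p(\cF)$ be the supremum of $\Rad(\phi\circ\cF;x_{1:n})$ over all $\phi_1,\dots,\phi_n$ that are $1$-Lipschitz for the $\ell_p$ norm. This is the least value that the right-hand side of a contraction inequality can take on this instance. Let $\Mx(\cF)$ be the same supremum over maps
\[
\phi_t(v)=\max_{i\le K}(a_{ti}v_i+b_{ti}),\qquad |a_{ti}|\le1 .
\]
Clearly $\Mx(\cF)\le\Lip_p(\cF)$ for every $p$.

We measure separation with the norms that describe moments of Rademacher sums \citep{MS,Latala}. For an integer $k\ge1$, define
\[
\|a\|_{(k)}=\max\bigl\{\langle w,a\rangle:\|w\|_\infty\le1,\ \|w\|_2\le\sqrt k\bigr\},\qquad
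D_{k,p}(f,g)=\Bigl\|\bigl(\|f(t)-g(t)\|_p\bigr)_{t\le n}\Bigr\|_{(k)},
\]
and define the packing functional
\[
\Sud_p(\cF)=\sup_{k\ge1}\ \sup_{f^1,\dots,f^{2^k}\in\cF}\ \min_{j\ne j'}D_{k,p}(f^j,f^{j'}).
\]

\begin{theorem}[$\ell_\infty$ minoration inequality]\label{thm:main}
For every class $\cF\subseteq\{f:\cX\to\R^K\}$ and every sample $x_{1:n}$,
\[
\frac{c}{\log^{3/2}(2K)}\,\Sud_\infty(\cF)\ \le\ \Mx(\cF)\ \le\ \Lip_\infty(\cF)\ \le\ C\log(2n)\,\Sud_\infty(\cF).
\]
\end{theorem}

The new part is the first inequality. It implies \eqref{eq:short}, since $\|a\|_{(k)}\ge\sqrt{k/n}\,\|a\|_1$ for $k\le n$. The theorem also gives $\Lip_\infty(\cF)\le C\log^{3/2}(2K)\log(2n)\,\Mx(\cF)$, so on every instance maxima are nearly the worst Lipschitz maps.

\begin{proof}
All quantities are suprema over finite subclasses, so assume that $\cF$ is finite. The norm $\|a\|_{(k)}$ is nondecreasing in each $|a_t|$. It equals $\|a\|_2$ for $k=1$ and $\|a\|_1$ for $k\ge n$, and
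\begin{equation}\label{eq:norm}
\|a\|_{(k)}\le\|a\|_{(l)}\le\sqrt{l/k}\,\|a\|_{(k)}\quad(k\le l),\qquad
\|\mathbf 1_I\|_{(k)}=\min\bigl\{|I|,\sqrt{k|I|}\bigr\}.
\end{equation}
By duality, $\|a\|_{(k)}=\min\{\|a'\|_1+\sqrt k\|a''\|_2:a=a'+a''\}$. Combined with the finite class bound
\begin{equation}\label{eq:massart}
\Rad(V)\le\sqrt{2\log|V|}\,\max_{v\in V}\|v\|_2,
\end{equation}
this shows that $\Rad(V)\le3\max_{v\in V}\|v\|_{(k)}$ whenever $|V|\le4^k$.

The upper bound is ordinary chaining. Put $S=\Sud_\infty(\cF)$ and $J=\lceil\log_2n\rceil$. For $0\le j\le J$, a maximal subset of $\cF$ whose $D_{2^j,\infty}$-distances all exceed $S$ has fewer than $2^{2^j}$ elements. Let $\pi_jf$ be a member of it within distance $S$ of $f$. Then $\pi_0f$ does not depend on $f$. The vectors $\phi\circ\pi_jf-\phi\circ\pi_{j-1}f$ take at most $4^{2^j}$ values and have $\|\cdot\|_{(2^j)}$-norm at most $(1+\sqrt2)S$. The remainder $\phi\circ f-\phi\circ\pi_Jf$ has $\ell_1$ norm at most $S$. Hence $\Lip_\infty(\cF)\le(8J+1)S$.

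For the lower bound we prove that, for every real $q\ge2$,
\begin{equation}\label{eq:q}
\Sud_q(\cF)\le Cq^{3/2}K^{1/q}\,\Mx(\cF).
\end{equation}
The choice $q=\max\{2,\log K\}$ then suffices, as $\Sud_\infty\le\Sud_q$. The plan is to build a cover of $\cF$ by moving its centers in small steps. If all maxima have small complexity, then $\cF$ splits into few parts on each of which a random maximum, centered at the current point, is nearly constant. A step toward any one member of a part is then a step toward all of them. We start from the scalar case.

\begin{lemma}[Talagrand; see {\citealp[Theorem~4.15]{LT}}]\label{lem:tal}
For every $k\ge1$, each bounded $V\subseteq\R^n$ can be partitioned into fewer than $2^k$ sets of $\|\cdot\|_{(k)}$-diameter at most $C\,\Rad(V)$.
\end{lemma}

The cited theorem says that for $r=\E\sup_{v\in V}|\langle\epsilon,v\rangle|$ and any $\delta>0$, the set $V$ is covered by at most $\exp(C_0^2r^2/\delta^2)$ translates of $C_0rB_1^n+\delta B_2^n$. Here $B_p^n$ is the $\ell_p$ unit ball and $C_0$ is universal. To get the form above, translate $V$ so that $0\in V$, which gives $r\le2\Rad(V)$, and take $\delta=2C_0r/\sqrt k$. We need a version for random maps.

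\begin{lemma}\label{lem:random}
Let $Z_1,\dots,Z_n:\cF\to\R$ be independent bounded random functions such that $\Rad(\{(Z_t(f))_{t\le n}:f\in\cF\})\le M$ for every realization. For every $k\ge1$, the class $\cF$ has a deterministic partition into fewer than $2^k$ sets such that any $f,g$ in the same set satisfy
\[
\bigl\|\bigl(\E|Z_t(f)-Z_t(g)|\bigr)_{t\le n}\bigr\|_{(k)}\le CM.
\]
\end{lemma}

\begin{proof}
The case $M=0$ is trivial, so rescale to $M=k$. The Huber function $h(s)=\max_{|w|\le1}(ws-w^2/2)$ is even, convex and $1$-Lipschitz. For $a\in\R^n$ and $A\ge1$,
\begin{equation}\label{eq:huber}
\|a\|_{(k)}\le\sum_th(a_t)+\frac k2,\qquad\text{and}\qquad
\|a\|_{(k)}\le Ak\ \Longrightarrow\ \sum_th(a_t)\le A^2k.
\end{equation}
The first claim follows from the definitions. For the second, any $w\in[-1,1]^n$ with $\|w\|_2=\lambda\sqrt k$ satisfies $\langle w,a\rangle-\|w\|_2^2/2\le Ak\max\{1,\lambda\}-\lambda^2k/2\le A^2k$.

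Write $\Delta_t=Z_t(f)-Z_t(g)$. Symmetrization and scalar contraction give
\[
\E\max_{f,g}\sum_t\bigl(\E h(\Delta_t)-h(\Delta_t)\bigr)\le2\,\E\max_{f,g}\sum_t\epsilon_t\Delta_t\le4k.
\]
Fix a realization for which the maximum on the left is at most $4k$, and partition $\cF$ by applying Lemma~\ref{lem:tal} to this realization. For $f,g$ in one part, \eqref{eq:huber} gives $\sum_th(\Delta_t)\le Ck$ at that realization. By Jensen's inequality, $\sum_th(\E|\Delta_t|)\le\sum_t\E h(\Delta_t)\le(C+4)k$. The first claim in \eqref{eq:huber} finishes the proof.
\end{proof}

Next we choose the random maps. Let $\sigma$ be a uniform sign and $\xi_1,\dots,\xi_K$ standard exponential variables, all independent. Define
\[
\Lambda=(320K)^{1/q},\qquad\psi(v)=\max_{i\le K}\ \bigl(\sigma\min\{\xi_i^{-1/q},\Lambda\}\,v_i\bigr).
\]

\begin{lemma}\label{lem:step}
For all $v,w\in\R^K$,
\[
\|v-w/q\|_q\le\Bigl(1-\frac1{4q}\Bigr)\|v\|_q+C\,\E|\psi(v)-\psi(w)|.
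\]
\end{lemma}

\begin{proof}
For real $x,y$ let $\delta=\delta(x,y)=\bigl|\operatorname{sgn}(x)|x|^q-\operatorname{sgn}(y)|y|^q\bigr|$. We first check that
\begin{equation}\label{eq:scalar}
|x-y/q|^q\le\tfrac12|x|^q+9\delta.
\end{equation}
If $\delta<|x|^q/2$, then $0.7<y/x<1.3$, so the left side is at most $e^{-0.7}|x|^q\le|x|^q/2$. Otherwise $|x|^q$ and $|y|^q$ are at most $3\delta$, and the left side is at most $3\delta(1+1/q)^q\le9\delta$.

Put $\Delta=\sum_i\delta(v_i,w_i)$ and $m=\max\{\|v\|_q,\|w\|_q\}$. Suppose first that $\Delta\le m^q/40$. Since $m^q\le\|v\|_q^q+\Delta$, we have $\Delta\le\|v\|_q^q/39$. Summing \eqref{eq:scalar} gives $\|v-w/q\|_q^q\le\frac34\|v\|_q^q$, which suffices because $(3/4)^{1/q}\le1-1/(4q)$.

Now suppose that $\Delta>m^q/40$, and fix $s\in[m,2^{1/q}m]$. Given $\sigma$, set $\alpha_i=(\sigma v_i/s)^q$ if $\sigma v_i>s/\Lambda$, and $\alpha_i=0$ otherwise. Define $\beta_i$ from $w$ in the same way. Then $\psi(v)>s$ exactly when $\xi_i<\alpha_i$ for some $i$, and similarly for $w$. With $G=\sum_i\max\{\alpha_i,\beta_i\}\le2$, the conditional probability that exactly one of $\psi(v),\psi(w)$ exceeds $s$ is
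\[
\bigl(e^{-\|\alpha\|_1}-e^{-G}\bigr)+\bigl(e^{-\|\beta\|_1}-e^{-G}\bigr)\ge e^{-2}\bigl(2G-\|\alpha\|_1-\|\beta\|_1\bigr)=e^{-2}\|\alpha-\beta\|_1.
\]
Sum $\|\alpha-\beta\|_1$ over the two values of $\sigma$. If the cutoff $s/\Lambda$ were replaced by $0$, the sum would be $\Delta/s^q\ge1/80$. The cutoff changes it by at most $2K\Lambda^{-q}=1/160$. So the unconditional probability is at least $e^{-2}/320$. Integrating over $s$ yields
\[
\E|\psi(v)-\psi(w)|\ge(2^{1/q}-1)\,m\,e^{-2}/320\ge cm/q.
\]
The lemma follows, since $\|v-w/q\|_q\le\|v\|_q+m/q\le(1-\frac1{4q})\|v\|_q+\frac{5m}{4q}$.
\end{proof}

We can now prove \eqref{eq:q}. Write $M=\Lambda\,\Mx(\cF)$ and $D_k=D_{k,q}$. Given any center $u\in(\R^K)^n$, let $Z_t(f)=\psi_t(f(t)-u(t))$, where the $\psi_t$ are independent copies of $\psi$. Each map $v\mapsto\psi_t(v-u(t))/\Lambda$ is of the kind allowed in $\Mx(\cF)$, so Lemma~\ref{lem:random} applies. Choose a member $g$ of each part and form the new center $u'=u+(g-u)/q$. Apply Lemma~\ref{lem:step} with $v=f(t)-u(t)$ and $w=g(t)-u(t)$, and take $\|\cdot\|_{(k)}$-norms. Every $f$ in the part of $g$ then satisfies
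\[
D_k(f,u')\le\Bigl(1-\frac1{4q}\Bigr)D_k(f,u)+CM.
\]
Iterating $N=\lceil4q\rceil$ times replaces $u$ by at most $2^{Nk}$ centers, among which every $f\in\cF$ has one with
\begin{equation}\label{eq:round}
D_k(f,u')\le e^{-1}D_k(f,u)+CqM.
\end{equation}

Start from $U_0=\{f^0\}$ with $f^0\in\cF$. For $j\ge1$, obtain $U_j$ by applying \eqref{eq:round} with $k=2^j$ to each member of $U_{j-1}$. Then $\log_2|U_j|\le N(2^{j+1}-2)$. By \eqref{eq:norm}, the radii $r_j=\max_f\min_{u\in U_j}D_{2^j}(f,u)$ satisfy
\[
r_j\le(\sqrt2/e)\,r_{j-1}+CqM.
\]
To bound $r_0$, fix $f$ and let $\phi_t$ select a coordinate at which $f(t)$ and $f^0(t)$ differ most. Khintchine's inequality gives $\Mx(\cF)\ge D_{1,\infty}(f,f^0)/\sqrt8$, and hence $r_0\le3M$. It follows that $r_j\le CqM$ for all $j$.

Finally, given $k\ge1$, take the largest $j\ge0$ with $N(2^{j+1}-2)<k$. Then $|U_j|<2^k$ and $k\le4N2^j$. Among any $2^k$ members of $\cF$, two share a center in $U_j$, and for these two $D_k\le2\sqrt N\,D_{2^j}\le4\sqrt N\,r_j\le Cq^{3/2}M$. Since $\Lambda\le18K^{1/q}$, this proves \eqref{eq:q}.
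\end{proof}

\subsection{Optimality}

The proof loses a factor $q$ because each step has length $1/q$, and a factor $\sqrt q$ because about $q$ successive centers must be recorded. The following example incurs both losses at once, even when the maps $\phi_t$ are only required to be $\ell_2$-Lipschitz. Its sample size is very large, and we make no attempt to reduce it.

\begin{theorem}\label{thm:sharp}
Let $q\ge2$ and $K\ge8^q$. There are a sample and a finite class $\cF$ such that, for all $p\in[1,\infty]$,
\[
\Sud_p(\cF)\ge c\,q^{3/2}\,(8^{-q}K)^{1/p}\,\Lip_2(\cF)>0.
\]
In particular, for every $K\ge64$ there is a class with $0<\Lip_\infty(\cF)\le C\,\Sud_\infty(\cF)/\log^{3/2}K$.
\end{theorem}

\begin{proof}
The last assertion follows from the first by taking $q=\log_8K$ and using $\Lip_\infty\le\Lip_2$. The functions will be the leaves of a tree of depth about $q$. Deep levels affect only a small fraction of the coordinates. This is enough to separate the leaves in $\ell_\infty$, but a Lipschitz map can exploit only about one level.

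\emph{Construction.} Let $J=\lfloor q\rfloor$. Cut $[0,\infty)$ into $2^b$ intervals of equal standard exponential measure, let $\kappa$ round each point down to the left endpoint of its interval, and let $\Gamma$ be the set of left endpoints. For a standard exponential $\xi$, the variable $\kappa(\xi)$ is uniform on $\Gamma$. Fix $b$ so large that
\[
\E(\xi-\kappa(\xi))^2\le2^{-J}/K,\qquad\Pr(\kappa(\xi)\ge q)\ge e^{-q}/2.
\]
Note also that $\Pr(\kappa(\xi)\le1)\ge1/2$.

Take a rooted tree of depth $J$ in which every internal node has $2^s$ children. The integer $s$ will be chosen last. In this proof, constants hidden by $O(\cdot)$ may depend on $K,q,b$, but not on $s$ or on the maps $\phi_t$. A point $x\in\cX$ assigns, to each non-root node and each $i\le K$, one bit saying whether the node is \emph{marked} for $i$ and $b$ bits encoding a \emph{value} in $\Gamma$. Leaves count as marked whatever their bit is. The sample lists each point of the cube $\cX$ once, so sample averages are expectations over independent uniform bits. For a leaf $y$, let $f^y_i(x)$ be the value for $i$ at the first node marked for $i$ on the path from the root to $y$. The class $\cF$ consists of these $2^{Js}$ functions $f^y$.

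\emph{Separation.} Fix leaves $y\ne y'$. With probability $2^{-(J-1)}$, the value $f^y_i$ is read at $y$ itself. Given this event, $f^y_i$ and $f^{y'}_i$ are independent and uniform on $\Gamma$. So, independently over $i$, we have $|f^y_i-f^{y'}_i|\ge q-1\ge q/2$ with probability at least $2^{-J-1}e^{-q}\ge8^{-q}$. By the Paley--Zygmund inequality, a binomial variable of mean at least $1$ reaches half its mean with probability at least $1/8$. Therefore $\E\|f^y-f^{y'}\|_p\ge(q/32)(8^{-q}K)^{1/p}$. Taking $k=Js\le n$ gives
\[
\Sud_p(\cF)\ge c\,q^{3/2}(8^{-q}K)^{1/p}\sqrt{sn}.
\]
It remains to prove that $\Lip_2(\cF)\le C\sqrt{sn}$ for large $s$.

\emph{One fixed map.} Let $\varphi:\R^K\to\R$ be $1$-Lipschitz for $\ell_2$. For a node $a$ with parent $a^-$, let $\cB_a$ be the $\sigma$-field generated by the bits on the path from the root to $a$, including those of $a$; at the root this $\sigma$-field is trivial. Set
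\[
M_a^\varphi=\E[\varphi(f^y)\mid\cB_a],\qquad G_a^\varphi=(M_a^\varphi-M_{a^-}^\varphi)^2,
\]
where $y$ is a leaf in the subtree of $a$. The choice of $y$ does not matter. We claim that if $u$ is the ancestor $l\ge1$ levels above $a$, then everywhere on $\cX$
\begin{equation}\label{eq:decay}
\E[G_a^\varphi\mid\cB_u]\le C2^{-l}.
\end{equation}
Let $Y=f^y$, and obtain $Y'$ by resampling all bits strictly below $a^-$. By Jensen's inequality, the left side of \eqref{eq:decay} is at most
\[
\E\bigl[(\varphi(Y)-M^\varphi_{a^-})^2\mid\cB_u\bigr]=\tfrac12\,\E\bigl[(\varphi(Y)-\varphi(Y'))^2\mid\cB_u\bigr].
\]
Condition on $\cB_u$. This freezes the coordinates already marked on the path to $u$, and we regard $\varphi$ as a function of the remaining ones. On these, $(Y,Y')$ has the law of $(\kappa(X),\kappa(X'))$. Here $X$ has independent exponential coordinates, and $X'$ resamples those in an independent random set $I$ that contains each coordinate with probability $\rho=2^{-(l-1)}$. Indeed, a coordinate is resampled exactly when none of the $l-1$ nodes strictly between $u$ and $a$ is marked for it.

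Products of exponential laws satisfy the Poincar\'e inequality $\operatorname{Var}F\le4\,\E\|\nabla F\|_2^2$ for Lipschitz $F$ \citep[see][]{BL}. Applying it in the coordinates of $I$ gives
\[
\E(\varphi(X)-\varphi(X'))^2\le8\,\E\sum_{i\in I}(\partial_i\varphi(X))^2=8\rho\,\E\|\nabla\varphi(X)\|_2^2\le8\rho.
\]
Moreover $\E(\varphi(X)-\varphi(\kappa(X)))^2\le2^{-J}\le\rho$, and likewise for $X'$. This proves \eqref{eq:decay}.

\emph{Maps that depend on the sample point.} Now let $(\phi_x)_{x\in\cX}$ be arbitrary maps that are $1$-Lipschitz for $\ell_2$. Subtracting constants, assume $\phi_x(0)=0$. The restrictions to $\Gamma^K$ of all such maps form a polytope, and $\Rad(\phi\circ\cF;x_{1:n})$ is convex in each $\phi_x$. We may therefore assume that every $\phi_x$ belongs to a fixed set $\Phi$ containing one Lipschitz extension of each vertex. Note that $|\Phi|=O(1)$, and that $|M_a^\varphi|=O(1)$ for $\varphi\in\Phi$. Let $I_\varphi(x)$ be the indicator of $\phi_x=\varphi$.

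A Walsh character of $\cX$ is the $\pm1$-valued parity of a set of bits. Say that it \emph{ends at} $a$ if it is $\cB_a$-measurable and involves a bit of $a$. Each character ends at no more than one node. For $\eta>0$, call $a$ \emph{exceptional} if $|\E I_\varphi\chi|>\eta$ for some $\varphi\in\Phi$ and some character $\chi$ ending at $a$. Let $\cE$ consist of the root, the exceptional nodes and their ancestors. Parseval's identity gives $\sum_\varphi\sum_\chi(\E I_\varphi\chi)^2=1$, so $|\cE|\le1+J/\eta^2$.

Suppose that $a\notin\cE$ and that its deepest ancestor $u$ in $\cE$ lies $l$ levels above it. The function $G_a^\varphi$ depends on at most $JK(b+1)$ bits. Hence $G_a^\varphi-\E[G_a^\varphi\mid\cB_u]$ is a combination of $O(1)$ characters with coefficients $O(1)$. Each of them ends strictly below $u$ on the path to $a$, and so at a node that is not exceptional. Writing $W_a(x)=M_a^{\phi_x}(x)$ and using \eqref{eq:decay} with $\sum_\varphi I_\varphi=1$, we get
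\[
\E(W_a-W_{a^-})^2=\sum_{\varphi\in\Phi}\E\bigl[I_\varphi G_a^\varphi\bigr]\le C2^{-l}+O(\eta).
\]
Fix $\eta$, depending only on $K,q,b$, so that the last term is at most $2^{-J}$. Then $|\cE|=O(1)$.

For a leaf $y$ we have $W_y(x)=\phi_x(f^y(x))$. Write $W_y$ as $W_u$, where $u$ is the last node of $\cE$ on the path to $y$, plus the increments $W_a-W_{a^-}$ along the rest of the path. As $y$ varies, the $l$th increment takes at most $|\cE|2^{sl}$ values. By \eqref{eq:massart},
\[
\Rad(\phi\circ\cF;x_{1:n})\le\sqrt n\Bigl(O(1)+C\sum_{l\ge1}2^{-l/2}\sqrt{sl+\log|\cE|}\Bigr)\le\sqrt n\bigl(C\sqrt s+O(1)\bigr).
\]
Choosing $s$ large enough completes the proof.
\end{proof}

The factor $\log(2n)$ in Theorem~\ref{thm:main} is the usual gap between Sudakov's bound and chaining, and it is needed already for $K=1$. Let $n=4^J$, and let $\cF$ consist of all sums $\sum_{j=0}^J2^{-j}g_j$, where $g_j$ is a $\pm1$ function that is constant on each of $4^j$ equal blocks of the sample. Khintchine's inequality gives $\Rad(\cF;x_{1:n})\ge(J+1)\sqrt{n/2}$. On the other hand, among $2^k$ such sums, two share every $g_j$ with $4^{j+1}\le k$. These two differ by at most $8/\sqrt k$ everywhere, so $\Sud_\infty(\cF)\le8\sqrt n$.

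\subsection{Bounds in terms of the coordinate classes}

Both inequalities in \eqref{eq:known} see the classes $\cF|_i$ one at a time. Theorem~\ref{thm:main} identifies the best inequality of this kind. Let $2\le K\le n$, and regard a real-valued class as a bounded set $\cG\subseteq\R^n$. Define $\Hm_K(\cG)$ as the supremum of $\varepsilon\sqrt{km}$ over $\varepsilon>0$ and integers $1\le k\le m\le n/K$ such that $\cG$ has $2^k$ members, any two of which differ by at least $\varepsilon$ at $m$ or more sample points. An empty supremum is zero.

\begin{theorem}\label{thm:coord}
For every class $\cF$,
\begin{equation}\label{eq:coord}
\Lip_\infty(\cF)\le CK\log^{5/2}(2n)\,\max_i\Hm_K(\cF|_i).
\end{equation}
Conversely, for every $\cG$ there are permutations $\pi_1,\dots,\pi_K$ of the $n$ sample points such that
\[
\Mx(\pi_1\cG\times\dots\times\pi_K\cG)\ge cK\log^{-3/2}(2K)\,\Hm_K(\cG).
\]
\end{theorem}

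Suppose that an inequality $\Lip_\infty(\cF)\le\max_iQ(\cF|_i)$ holds for all $\cF$, where $Q$ does not depend on the order of the sample. The converse shows that $Q(\cG)\ge cK\log^{-3/2}(2K)\Hm_K(\cG)$ for \emph{every} $\cG$. So, up to logarithms, \eqref{eq:coord} is at least as strong as every such inequality on every instance. This includes both bounds in \eqref{eq:known}.

\begin{proof}
Take $H>\max_i\Hm_K(\cF|_i)$. Let $m$ range over the powers of two in $[1,n/K]$, and let $L$ be their number. Given $k$, put
\[
l=\max\{1,\lfloor k/(KL)\rfloor\},\qquad\varepsilon_m=H/\sqrt{m\min\{l,m\}}.
\]
Then $k\le2KLl$ and $(2^l-1)^{KL}<2^k$. For each pair $(i,m)$, choose a maximal subset of $\cF|_i$ in which any two members differ by at least $\varepsilon_m$ at $m$ or more points. It has fewer than $2^l$ elements. Every $f_i$ has a representative in it from which it differs by at least $\varepsilon_m$ at no more than $m-1$ points.

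Among any $2^k$ members of $\cF$, some two, $f$ and $g$, share all $KL$ representatives. Their distances $d_t=\|f(t)-g(t)\|_\infty$ satisfy $|\{t:d_t\ge2\varepsilon_m\}|\le2K(m-1)$. In particular, every $d_t$ is less than $2\varepsilon_1$. Assign $t$ to the largest $m$ with $d_t<2\varepsilon_m$. At most $4Km$ indices are assigned to $m$: this follows from the count for $2m$ if $2m\le n/K$, and from $n<2Km$ otherwise. By \eqref{eq:norm},
\[
D_{k,\infty}(f,g)\le\sum_m2\varepsilon_m\min\bigl\{4Km,\sqrt{4Kmk}\bigr\}\le8KL^{3/2}H.
\]
Theorem~\ref{thm:main} now gives \eqref{eq:coord}.

For the converse, take $\varepsilon,k,m$ as in the definition, with $\varepsilon\sqrt{km}\ge\Hm_K(\cG)/2$. Use the $2^k$ separated functions as an alphabet. A Hamming ball of radius $K/4$ among words of length $K$ has size at most $2^{0.82K}(2^k-1)^{K/4}\le2^{0.82Kk}$. Greedy selection therefore gives a code with
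\begin{equation}\label{eq:code}
2^{k'}\text{ words},\qquad k'=\max\{1,\lfloor Kk/64\rfloor\},\qquad\text{minimum distance at least }d=\lceil K/4\rceil.
\end{equation}
Choose the $\pi_i$ independently and uniformly. The functions given by two codewords are at $\ell_\infty$ distance at least $\varepsilon$ on a union of $d$ independent uniform $m$-subsets of the sample. Expose these $dm\le n/2$ points one by one. Each is new with conditional probability at least $1/2$. By Hoeffding's inequality, the union has at least $dm/4\ge Km/16$ points, except with probability $e^{-dm/8}\le e^{-Kk/32}$. There are fewer than $e^{Kk/32}$ pairs of codewords, so some choice of permutations works for all pairs. Since $k'\ge Kk/128$ and $k\le m$, \eqref{eq:norm} shows that all pairs satisfy $D_{k',\infty}\ge cK\varepsilon\sqrt{km}$. Apply Theorem~\ref{thm:main}.
\end{proof}

One might hope to replace $\Hm_K$ by the Rademacher complexity of a mildly reweighted sample. In the example of \citet[Proposition~1]{FR}, allowing each point to be repeated $K$ times already restores the factor $\sqrt K$, and coordinate projections attain $\Lip_\infty$ up to a constant. Both features fail in general.

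\begin{proposition}\label{prop:reweight}
Let $n,K\ge2$ with $n\ge CK^2\log n$. There is a product $\cF$ of $K$ classes of $\{0,1\}$-valued functions on $n$ points $x_{1:n}$ such that
\[
\Rad(\max\circ\,\cF;x_{1:n})\ge cK\sqrt{n\log n},\qquad\text{but}\qquad
\Rad(\cF|_i;z_{1:m})\le C\bigl(\sqrt{m\log n}+K\sqrt R\log n\bigr)
\]
for every $i$ and every sequence $z_{1:m}$, $m\le n$, that uses each point at most $R$ times.
\end{proposition}

Thus the factor remains of order $K$ even if the supremum in \eqref{eq:known} is allowed to repeat each point $n/(K^2\log n)$ times. Also, by convexity, the worst \emph{linear} maps that are $1$-Lipschitz for $\ell_\infty$ are signed coordinate projections. Summing the second bound with $R=1$ over a partition of the sample shows that they give at most $C\sqrt{Kn\log n}$ once $n\ge K^3\log n$. So replacing the maxima in Theorem~\ref{thm:main} by linear maps can cost a factor of order $\sqrt K$.

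\begin{proof}
Let $k=K\lceil\log_2n\rceil$. Independently for each $i$, let $\cF|_i$ consist of $2^k$ random functions whose values are independent Bernoulli variables of mean $1/K$. Index members of $\cF$ by the code \eqref{eq:code}. For two codewords, independently at each point, the two maxima differ with probability at least
\[
(1-1/K)^K\bigl(1-(1-1/K)^{K/4}\bigr)\ge\tfrac14(1-e^{-1/4})\ge\tfrac1{20}.
\]
By Chernoff's bound, all pairs differ at $n/40$ or more points, except with probability $4^{k'}e^{-n/160}<1/2$. When they do, Lemma~\ref{lem:tal} and \eqref{eq:norm} give $\Rad(\max\circ\,\cF;x_{1:n})\ge c\sqrt{k'n}$, which is the first claim.

Describe $z_{1:m}$ by its vector $w$ of multiplicities. There are at most $4^n$ such vectors. Call a function $g$ \emph{heavy} for $w$ if $\langle w,g\rangle>2m/K+4k\|w\|_\infty$. Since $\E\exp(\langle w,g\rangle/\|w\|_\infty)\le\exp(2m/(K\|w\|_\infty))$, each random function is heavy with probability at most $e^{-4k}$. The probability that some $\cF|_i$ has $n$ heavy members for some $w$ is thus at most $K4^n2^{kn}e^{-4kn}<1/2$.

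Fix a class that avoids both bad events. On $z_{1:m}$, the fewer than $n$ heavy functions have squared Euclidean norm at most $m$, and the others have squared norm at most $2m/K+4kR$. Adjoin the zero function to each of the two groups, apply \eqref{eq:massart} to each, and add the results.
\end{proof}

\subsection{Extension to $\ell_p$ norms}

The same arguments determine the minoration constant for every $\ell_p$ norm, uniformly in $p$ and $K$.

\begin{theorem}[$\ell_p$ minoration inequality]
For $p\in[1,\infty]$, let $A(p,K)$ be the least number such that $\Sud_p(\cF)\le A(p,K)\,\Lip_p(\cF)$ for all $\R^K$-valued classes and all samples. With $q=\max\{2,\min\{p,\log_8K\}\}$,
\[
c\,q^{3/2}K^{1/q}\le A(p,K)\le C\,q^{3/2}K^{1/q}.
\]
\end{theorem}

\begin{proof}
For $p\ge2$ we have $q\le p$. The upper bound then follows from \eqref{eq:q}, because $\Sud_p\le\Sud_q$ and $\Mx\le\Lip_p$. For $p<2$, let $\sigma_1,\dots,\sigma_n$ be independent and uniform in $\{\pm1\}^K$. The maps $v\mapsto K^{1/p-1}\langle\sigma_t,v\rangle$ are $1$-Lipschitz for $\ell_p$, and Khintchine's inequality gives
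\[
K^{1/p-1}\,\E|\langle\sigma_t,v\rangle|\ge K^{1/p-1}\|v\|_2/\sqrt2\ge\|v\|_p/\sqrt{2K}.
\]
Lemma~\ref{lem:random} therefore splits any finite $\cF$ into fewer than $2^k$ sets of $D_{k,p}$-diameter at most $C\sqrt K\,\Lip_p(\cF)$. This is the upper bound, since $q=2$.

For the lower bound, a class of two functions shows that $A(p,K)\ge1$, which settles $K<64$. For $K\ge64$, use Theorem~\ref{thm:sharp} with the present $q$. If $p\ge2$, then $\Lip_p\le\Lip_2$ and $(8^{-q}K)^{1/p}=K^{1/q}/8$. If $p<2$, then $\Lip_p\le K^{1/p-1/2}\Lip_2$ and $(8^{-q}K)^{1/p}\ge K^{1/p}/64$. In both cases $A(p,K)\ge c\,q^{3/2}K^{1/q}$.
\end{proof}

\end{document}
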